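\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amsthm,amssymb,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sdpval}{\mathrm{SDP}_{val}}

\title{Certifying quadratic programs via an additive bound\\
on multiplicative weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\infty\to2$ norm of a projection controls how much is lost when an
$\ell_2$ robustness certificate is converted into an $\ell_\infty$
certificate. To bound this norm, Awasthi, Jain, Rawat and Vijayaraghavan
designed a multiplicative weights algorithm for the semidefinite relaxation
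of quadratic programming. Their main theorem says that it finds primal and
dual solutions of relative accuracy $\delta$ with $O(n\log n/\delta^3)$
eigenvector computations.

Our first contribution is a short, self-contained proof of this theorem. It
rests on one inequality, which bounds the multiplicative update by an
additive update of known total mass. It needs no regret theorem, width
estimate or second-order expansion. Our second contribution comes from the
same proof: the algorithm tolerates a larger step, with which
$O(n\log n/\delta^2)$ eigenvector computations suffice.
\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier that first applies an orthogonal projection $\Pi$ to its input
sees a perturbation $z$ only through $\Pi z$, and
$\|\Pi z\|_2\le\|\Pi\|_{\infty\to2}\|z\|_\infty$. Awasthi, Jain, Rawat and
Vijayaraghavan~\cite{AJRV} used this to certify robustness to $\ell_\infty$
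perturbations. Their method needs a provable upper bound on
$\|\Pi\|_{\infty\to2}^2$, which is the case $M=\Pi$ of the quadratic program
\begin{equation}\label{eq:qp}
\max_{\|x\|_\infty\le1}x^\top Mx,
\qquad M\in\R^{n\times n}\text{ symmetric with nonnegative diagonal}.
\end{equation}

They obtain the bound from a multiplicative weights update (MWU) algorithm
for the semidefinite programming (SDP) relaxation of \eqref{eq:qp}. The
convergence of this algorithm is their main theorem
\cite[Theorem~3.1]{AJRV}. Their proof, the only one we know of, treats the
constraints as experts. It bounds the width of the losses, invokes a regret
theorem from~\cite{Kale}, and splits the losses by sign to control the error
term. It then combines the result with a separate lower bound on the weighted
average loss. In this work we show that these steps can be replaced by a
single estimate.

\paragraph{Our Contributions.} Both results concern the original iteration
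of~\cite{AJRV}.

\medskip\noindent
{\em A proof from one inequality:} We show that an iteration, before
rescaling, adds to the $i$th weight at most a fixed multiple of $u_i^2$,
where $u$ is the current unit eigenvector. These increments have the same
total in every iteration, and approximate feasibility follows at once. The
theorem is stated in Section~\ref{sec:mw}. The complete proof is in
Appendix~\ref{app:proof} and relies on no cited result.

\medskip\noindent
{\em Fewer iterations:} The analysis in~\cite{AJRV} sets the damping
parameter to $\rho=n/\delta$. Ours applies to every $\rho\ge n$, and taking
$\rho=n$ saves a factor of $1/\delta$ in the number of iterations.

\section{Certifying Upper Bounds for Quadratic Programs}\label{sec:mw}

Write $\iprod{M,X}=\mathrm{tr}(MX)$. The relaxation of \eqref{eq:qp} and its
dual are
\begin{align*}
\textbf{Primal SDP:}\quad&\max\ \iprod{M,X}
 &&\text{s.t. } X\succeq0,\quad X_{ii}\le1\ \ \forall i\in[n],\\
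\textbf{Dual SDP:}\quad&\min\ \textstyle\sum_i y_i
 &&\text{s.t. } \diag(y)\succeq M,\quad y\ge0.
\end{align*}
Let $\sdpval$ be the primal optimum. Any feasible $X$ and $y$ satisfy
$\iprod{M,X}\le\iprod{\diag(y),X}\le\sum_iy_i$, and hence
\begin{equation}\label{eq:weak}
\iprod{M,X}\le\sdpval\le\sum_iy_i.
\end{equation}

\paragraph{Description of the algorithm.}
Algorithm~\ref{algo:sdp} restates \cite[Algorithm~2]{AJRV}. It keeps a
positive weight $\alpha_i$ for each diagonal constraint, and the weights sum
to $n$. Each iteration extracts a primal and a dual candidate from one
eigenvector computation, and then shifts weight towards the constraints that
the primal candidate violates most.\footnote{We have spelled out what an
early stop returns. Otherwise we return the final averages, which are the
solutions analyzed in \cite[Theorem~C.2]{AJRV}. The original pseudocode also
records the smallest value of $n\lambda$ seen, which does not affect the
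iterates. That value is certified by the vector $\lambda\tilde\alpha$ of its
own iteration. It is at most the average of the values $n\lambda$, so it
inherits the guarantee.}

\begin{algorithm}[H]
\caption{The certification algorithm of \cite{AJRV}}\label{algo:sdp}
\begin{algorithmic}[1]
\Function{CertifySDP}{$M$, number of iterations $T$, slack $\delta$,
damping $\rho$}
\State $\alpha\gets\mathbf 1=(1,\dots,1)$.
\For{$t=1,\dots,T$}
 \State $\tilde\alpha\gets(1-\delta)\alpha+\delta\mathbf 1$ and
   $D\gets\diag(\tilde\alpha)$.
 \State Let $\lambda$ be the largest eigenvalue of $D^{-1/2}MD^{-1/2}$, with
   unit eigenvector $u$.
 \State $v\gets\sqrt n\,D^{-1/2}u$.
 \State Let $X$ and $y$ be the averages of $vv^\top$ and
   $\lambda\tilde\alpha$ over iterations $1,\dots,t$.
 \State {\bf if} $\|v\|_\infty\le1+\delta$ {\bf then return}
   $(vv^\top,\lambda\tilde\alpha)$.
 \State {\bf if} $\max_iX_{ii}\le1+\delta$ {\bf then return} $(X,y)$.
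 \State Multiply each $\alpha_i$ by
   $\exp\big(\frac\delta\rho(v_i^2-1)\big)$, then rescale $\alpha$ to have
   sum $n$.\label{step:update}
\EndFor
\State {\bf return} $(X,y)$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $M\in\R^{n\times n}$ be symmetric with nonnegative diagonal.
\begin{enumerate}
\item[(a)] Let $\alpha\in\R^n$ have positive entries summing to $n$, and let
$\lambda$ be the largest eigenvalue of
$\diag(\alpha)^{-1/2}M\diag(\alpha)^{-1/2}$. Then $\lambda\alpha$ is dual
feasible and $\sdpval\le n\lambda$.
\item[(b)] Let $0<\delta\le1/2$ and $\rho\ge n$, and let
$T\ge\rho\ln n/\delta^2$ be a positive integer. If Algorithm~\ref{algo:sdp}
returns $(X,y)$, then $\widehat X=X/(1+3\delta)$ is primal feasible, $y$ is
dual feasible, and
\[
\iprod{M,\widehat X}\ \le\ \sdpval\ \le\ \sum_iy_i
\ =\ (1+3\delta)\iprod{M,\widehat X}.
\]
\end{enumerate}
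\end{theorem}

The choice $\rho=n/\delta$ gives $T=O(n\log n/\delta^3)$ and recovers
\cite[Theorem~3.1]{AJRV}. The choice $\rho=n$ gives $T=O(n\log n/\delta^2)$.
For a prescribed ratio $1+\varepsilon$ with $\varepsilon\le1$, one runs the
algorithm with slack $\delta=\varepsilon/3$. Such a rescaling is implicit
in~\cite{AJRV}, where the statement has $1+\delta$ and the proof arrives at
$1+8\delta$. Appendix~\ref{app:remarks} shows that it cannot be avoided. The
positivity of $\alpha$ in part~(a) is also implicit there, since
$\diag(\alpha)^{-1/2}$ must exist.

The difference between the two proofs lies in the use of the correction
$\delta\mathbf 1$ in $\tilde\alpha$. In~\cite{AJRV} it supplies the width
bound $v_i^2\le n/\delta$ that the regret theorem requires. In our proof it
absorbs all the nonlinear terms of the exponential, coordinate by coordinate:
\[
\alpha_i\exp\Big(\frac\delta\rho\,v_i^2\Big)\ \le\
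\alpha_i+\frac{\delta n}{(1-\delta)\rho}\,u_i^2 .
\]
As $\sum_iu_i^2=1$, this bounds the rescaling factor in
step~\ref{step:update}. A constraint that was badly violated on average would
then end with weight greater than $n$, which is impossible. See
Appendix~\ref{app:proof} for the proof.

\section{Related Work}\label{sec:related}

The closest work is~\cite{AJRV}. The algorithm is theirs, as are the dual
certificate in part~(a) and the observation that the primal and dual
candidates have equal value. We reprove these two facts in essentially their
way. What we replace is the proof of approximate primal feasibility, which is
the main part of their analysis.

{\em Exponential weights and bandits.} Comparing one weight with the total
weight is a classical device~\cite{LW}. For $\rho=n$, the weights in
Algorithm~\ref{algo:sdp} follow the Exp3 rule of Auer, Cesa-Bianchi, Freund
and Schapire~\cite{ACFS}, with sampling distribution $p=\tilde\alpha/n$ and
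with $v_i^2=u_i^2/p_i$ in place of the estimated reward. Their analysis
expands the exponential to second order and then controls the accumulated
quadratic terms. Once this correspondence is noticed, that longer route can
also be adapted to give the $\delta^{-2}$ rate.

Our key inequality trades an additive constant in a denominator for a
logarithm. We borrow this idea from Neu's analysis
\cite[proof of Corollary~1]{Neu} of the implicit exploration estimator of
Koc\'ak, Neu, Valko and Munos~\cite{KNVM}. There it yields a concentration
bound, which is used together with the usual second-order regret bound. Here
it is applied to the weights themselves and takes the place of the regret
bound. The additive update that we compare with has, after rescaling, the
form of the Soft-Bayes update of Orseau, Lattimore and Legg~\cite{OLL}.

{\em Approximate SDP solvers.} Klein and Lu~\cite{KL} introduced
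eigenvector-based MWU algorithms for the Max-Cut SDP, in which $M$ is a graph
Laplacian. Theorem~\ref{thm:main} matches their count of
$O(n\log n/\delta^2)$ eigenvector computations for every symmetric $M$ with
nonnegative diagonal, closing the gap of $1/\delta$ noted in~\cite{AJRV}.
Arora, Hazan and Kale~\cite{AHK} developed the method for a wider class of
SDPs. Lee and Padmanabhan~\cite{LP} give a different algorithm for diagonal
constraints, which runs in nearly linear time for fixed $\delta$ and has
additive error $\delta\sum_{i,j}|M_{ij}|$.

\section{Conclusion}

The convergence of the certification algorithm of~\cite{AJRV} follows from
comparing its update with an additive one, and the comparison also permits a
larger step. Our feasibility argument uses nothing about the eigenvectors
except their length. We leave open whether their structure gives a smaller
iteration bound when $M$ is a low rank projection, as it is in the
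application to robustness.

\appendix

\section{Proof of the Certification Guarantee}\label{app:proof}

We begin with the dual certificate.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Multiplying $\diag(\alpha)^{-1/2}M\diag(\alpha)^{-1/2}\preceq\lambda I$ on
both sides by $\diag(\alpha)^{1/2}$ gives $M\preceq\diag(\lambda\alpha)$. In
particular $\lambda\alpha_i\ge M_{ii}\ge0$. So $\lambda\alpha$ is dual
feasible, and $\sdpval\le n\lambda$ by \eqref{eq:weak}.
\end{proof}

\paragraph{Analysis of the algorithm.}
The following lemma is the whole convergence argument.

\begin{lemma}\label{lem:diag}
Let $0<\delta<1$ and $\rho\ge n$. If Algorithm~\ref{algo:sdp} completes $T$
iterations without stopping early, then
\[
X_{ii}\le\frac1{1-\delta}+\frac{\rho\ln n}{\delta T}
\qquad\text{for all }i\in[n].
\]
\end{lemma}

\begin{proof}
Put $\eta=\delta/\rho$ and $\gamma=\eta/(1-\delta)$. Fix an iteration and let
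$b_i=\gamma nu_i^2$. Since $u$ is a unit vector and $\rho\ge n$, we have
$\sum_ib_i=\gamma n$ and $(1-\delta)b_i=\eta nu_i^2\le\delta$. Using
$v_i^2=nu_i^2/\tilde\alpha_i$, and $1-1/z\le\ln z$ in the last step,
\begin{equation}\label{eq:key}
\eta v_i^2=\frac{(1-\delta)b_i}{(1-\delta)\alpha_i+\delta}
\ \le\ \frac{b_i}{\alpha_i+b_i}
\ \le\ \ln\frac{\alpha_i+b_i}{\alpha_i}.
\end{equation}
Thus $\alpha_ie^{\eta v_i^2}\le\alpha_i+b_i$, and summing gives
$\sum_j\alpha_je^{\eta v_j^2}\le n(1+\gamma)\le ne^\gamma$. The common factor
$e^{-\eta}$ in step~\ref{step:update} cancels on rescaling, so that step
multiplies $\alpha_i$ by
\[
\frac{n\,e^{\eta v_i^2}}{\sum_j\alpha_je^{\eta v_j^2}}
\ \ge\ e^{\eta v_i^2-\gamma}.
\]
The weight $\alpha_i$ starts at $1$ and never exceeds $n$, and the $T$ values
of $v_i^2$ add up to $TX_{ii}$. Hence $\eta TX_{ii}-\gamma T\le\ln n$.
Dividing by $\eta T$ gives the claim.
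\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
In every iteration $\tilde\alpha$ is positive with sum $n$. By part~(a),
$\lambda\tilde\alpha$ is dual feasible, and its value is
$n\lambda=\iprod{M,vv^\top}$. Both facts are preserved by averaging. So the
returned pair has $X\succeq0$, $y$ dual feasible and
$\iprod{M,X}=\sum_iy_i$.

After an early stop, $X_{ii}\le(1+\delta)^2$. Otherwise
Lemma~\ref{lem:diag} gives $X_{ii}\le\frac1{1-\delta}+\delta$. Both bounds
are at most $1+3\delta$ when $\delta\le1/2$. Hence $\widehat X$ is feasible,
and \eqref{eq:weak} finishes the proof.
\end{proof}

\section{Remarks on the Accuracy}\label{app:remarks}

Neither remark below is needed for Theorem~\ref{thm:main}.

\paragraph{The slack must be rescaled.}
Let $M=e_1e_1^\top$, so that $\sdpval=1$. Since $\alpha_1\le n$, every
iteration has
\[
v_1^2=n\lambda=\frac n{\tilde\alpha_1}\ge\frac n{(1-\delta)n+\delta}.
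\]
The right side exceeds $1+\delta$ once $n>1+1/\delta$. So with slack
$\delta$, no number of iterations brings the dual value within a factor of
exactly $1+\delta$ of the optimum. The right side tends to $1/(1-\delta)$ as
$n\to\infty$, so the first term in Lemma~\ref{lem:diag} is the best possible
that does not depend on $n$.

\paragraph{Approximate eigenvectors.}
Lemma~\ref{lem:diag} holds for an arbitrary sequence of unit vectors $u$.
Suppose that each iteration uses a unit vector whose Rayleigh quotient
$\lambda$ is at least $1/(1+\delta)$ times the largest eigenvalue. Then
$(1+\delta)\lambda\tilde\alpha$ is dual feasible, and
$\iprod{M,vv^\top}=n\lambda$ still holds. Theorem~\ref{thm:main}(b) therefore
remains true with dual solution $(1+\delta)y$ and ratio
$(1+\delta)(1+3\delta)$.

\end{document}
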